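\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Random Relaxation Accelerates Steepest Descent\\ and the Gaussian Sketched Motzkin Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian sketched Motzkin method projects onto the most violated of $s$ random combinations of the equations of a linear system. As $s$ grows it turns into steepest descent, which zigzags and can need order $\kappa$ steps per digit. Raydan and Svaiter observed in 2002 that steepest descent becomes much faster when each step is multiplied by a uniform random number in $(0,2)$. We prove that this is a full square-root acceleration. For every positive definite matrix, the almost sure asymptotic convergence factor is at most $\exp(-c/\sqrt\kappa)$. For large $\kappa$ and generic initial points, the factor depends on $\kappa$ alone and equals $1-(c_*+o(1))/\sqrt\kappa$, with $c_*\approx0.7$. The method is monotone, has no momentum, and uses no spectral information. The accelerated bound extends to the randomly relaxed Motzkin method with a sufficiently large Gaussian sketch, and to line search on twice continuously differentiable strongly convex functions.
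\end{abstract}

\section{Introduction}
Consider a consistent linear system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where the $m\times n$ matrix $A$ has rows $a_1,\dots,a_m$ and full column rank. Denote its solution by $x_*$. Relaxation methods pick one equation at a time and set
\begin{equation}\label{iter}
x_{k+1}=x_k+\omega_k\frac{b_i-\langle a_i,x_k\rangle}{\|a_i\|^2}\,a_i,\qquad 0<\omega_k<2 .
\end{equation}
No such step increases the distance to $x_*$, and the projection $\omega_k=1$ decreases it the most. For projections onto suitably sampled rows, Strohmer and Vershynin \cite{SV} showed that the mean squared error contracts by the factor $1-1/\tilde\kappa(A)$, where $\tilde\kappa(A)=\|A\|_F^2/s_{\min}^2(A)$. Motzkin's method \cite{Agm,MS} takes the most violated equation instead.

Rebrova and Needell \cite{RN} proposed to make this greedy choice among $s$ Gaussian combinations of the equations. For their Gaussian sketched Motzkin method (GSM) they state the factor $1-c\log s/\tilde\kappa(A)$. Such a gain cannot continue for all $s$, and one would like to know how much a greedy sketch can ultimately deliver. As $s\to\infty$, the selected combination aligns with the residual $r_k=Ax_k-b$, and the step becomes
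\begin{equation}\label{limit}
x_{k+1}=x_k-\omega_k\frac{\|r_k\|^2}{\|A^Tr_k\|^2}A^Tr_k .
\end{equation}
This is a form of steepest descent. For $\omega_k=1$ its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A^TA$. Akaike \cite{Aka} explained why slow convergence is typical: the error settles into a two-step zigzag between the extreme eigenspaces. Chebyshev iteration and conjugate gradients need only order $\sqrt\kappa$ steps per digit, which is the optimal order for matrix--vector methods in high dimension \cite{DEM}.

Raydan and Svaiter \cite{RS} suggested breaking the zigzag by drawing $\omega_k$ uniformly from $(0,2)$. They proved convergence and reported large speed-ups. Related chaotic behavior was studied by Pronzato, Wynn and Zhigljavsky \cite{PWZ} and by van den Doel and Ascher \cite{DA}. To our knowledge, no factor better than $1-O(1/\kappa)$ has been proved for this method. A one-step estimate cannot show any gain, because every relaxed step is worse than the exact one.

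A separate line of work obtains acceleration without momentum by designing the step sizes. Young \cite{You} used Chebyshev nodes. Kalousek \cite{Kal} and Pronzato and Zhigljavsky \cite{PZ} used inverse steps with an arcsine distribution, and Altschuler and Parrilo extended this to separable convex functions \cite{AP2}. Their silver schedule \cite{AP1} needs about $\kappa^{0.79}$ steps per digit on general smooth strongly convex functions. These schedules are built from known or estimated spectral bounds, and they allow the objective to increase.

We show that the rule of Raydan and Svaiter, with no modification, already has an asymptotic rate of order $1/\sqrt\kappa$. The proof uses Akaike's normalization \cite{Aka}, the analysis of growth rates through stationary measures \cite{Bre,FK}, and the method of invasion rates from stochastic population dynamics \cite{BS}. As in \cite{Kal,PZ,AP2}, the constant potential of the arcsine law plays a role, here as a point of comparison. The main new ingredient is an inequality showing that the step sizes generated by the method suppress every interior eigenvalue.

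\section{Proposed method}
From now on, $\omega_0,\omega_1,\dots$ are independent and uniform on $(0,2)$, and $\omega$ denotes one such variable. Vector norms are Euclidean. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Relaxed steepest descent (RSD)}
Let $H$ be symmetric positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_d$ and $\kappa=\lambda_d/\lambda_1$. We study the recursion
\begin{equation}\label{rsd}
g_{k+1}=F(g_k,\omega_k),\qquad F(g,\omega)=g-\frac{\omega}{\beta(g)}Hg,\qquad \beta(g)=\frac{g^THg}{g^Tg}.
\end{equation}
It describes the gradients in the method of \cite{RS} for a quadratic with Hessian $H$. It also describes \eqref{limit}, with $H=A^TA$ and $g_k=H^{1/2}(x_k-x_*)$.

We will see that the Markov chain $z\mapsto|z-\omega(z+1/z)|$ on $(0,\infty)$ has a unique stationary law. Let $Z$ have this law, and put
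\[
c_*=\frac{2\pi}{3}\,\E\frac{Z}{1+Z^2}>0 .
\]

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $\kappa_0$, and a function $\Lambda$ satisfying
\[
\Lambda(\kappa)=\frac{c_*+o(1)}{\sqrt\kappa}\qquad(\kappa\to\infty),
\]
such that the following holds for every $H$, in every dimension, and every $g_0\ne0$.
\begin{enumerate}
\item[(i)] Almost surely,
\[
\limsup_{k\to\infty}\frac1k\log\|g_k\|\le-\frac{c}{\sqrt\kappa}.
\]
Also, $\E\log(\|g_k\|/\|g_0\|)\le C_H-ck/\sqrt\kappa$ for all $k$, where $C_H$ depends only on $H$.
\item[(ii)] Suppose that $\kappa\ge\kappa_0$ and that $g_0$ has nonzero components in both extreme eigenspaces. Then, almost surely,
\[
\lim_{k\to\infty}\frac1k\log\|g_k\|=-\Lambda(\kappa),
\]
and the components of $g_k/\|g_k\|$ in all other eigenspaces tend to zero exponentially.
\end{enumerate}
\end{theorem}

Thus Akaike's reduction to two eigenspaces survives random relaxation, but the motion between them changes. About once in $\sqrt\kappa$ steps, $g_k$ falls within an angle $\kappa^{-1/2}$ of the bottom eigenspace. The method then takes a step of size comparable to $1/\lambda_1$.

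\subsection{Relaxed Gaussian sketched Motzkin (rGSM)}
At step $k$, draw a fresh $m\times s$ matrix $S$ with independent $N(0,1)$ entries. Among the equations $S^TAx=S^Tb$, select the one with the largest absolute residual at $x_k$, and apply \eqref{iter} to it. This is the method of \cite{RN}, except that $\omega_k$ is random. By $s=\infty$ we mean \eqref{limit}.

\begin{theorem}\label{gsm}
For every $A$ of full column rank there is a finite $s_0(A)$ with the following property. For every consistent system \eqref{system}, every $x_0$ and every $s_0(A)\le s\le\infty$, the rGSM iterates satisfy, almost surely,
\[
\limsup_{k\to\infty}\frac1k\log\|x_k-x_*\|\le-c\,\frac{s_{\min}(A)}{s_{\max}(A)}\le-\frac{c}{\sqrt{\tilde\kappa(A)}} .
\]
\end{theorem}

The selected column of $S$ can be sampled directly from \eqref{column} below. A step then costs one product with $A$ and one with $A^T$, however large $s$ is.

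\subsection{Relaxed line search for convex functions}
Let $f\in C^2(\R^n)$ be strongly convex with minimizer $x_*$, and let $\alpha_k$ minimize $f(x_k-\alpha\nabla f(x_k))$. Move to $x_k-\omega_k\alpha_k\nabla f(x_k)$ if this does not increase $f$, and stay at $x_k$ otherwise.

\begin{theorem}\label{convex}
Let $\kappa$ be the condition number of $\nabla^2f(x_*)$. For every $x_0$, almost surely,
\[
\limsup_{k\to\infty}\frac1k\log\|x_k-x_*\|\le-\frac{c}{\sqrt\kappa}.
\]
\end{theorem}

\begin{remark}
Like Akaike's theorem, these results are asymptotic. The constants $c$, $c_*$ and $\kappa_0$ do not depend on the dimension or on the spectrum. The quantities $C_H$ and $s_0(A)$ come from compactness, and we do not bound them.
\end{remark}

\subsection{Proof of the theoretical results}
We first express the rates through stationary laws. We then treat two eigenvalues, and finally show that the general case reduces to this one.

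For $x>0$ let
\[
u(x)=\E\log|1-\omega x|=\Big(1-\frac1{2x}\Big)\log|1-2x|-1,\qquad
v(x)=xu'(x)=1+\frac{\log|1-2x|}{2x}.
\]
The function $u$ is continuous on $[0,\infty)$, with $u(0)=0$, $u(1/2)=u(1)=-1$ and $u(2)<-0.17$. On $(0,1/2)$, the function $-v(x)=\sum_{j\ge1}(2x)^j/(j+1)$ is positive and increasing. For $x>1/2$, $v$ has the sign of the increasing function $2x+\log(2x-1)$, whose zero $\bar x$ is less than $0.64$. Hence
\begin{equation}\label{shape}
u\text{ strictly decreases on }[0,\bar x],\text{ strictly increases on }[\bar x,\infty),\text{ and }u(\bar x)=-2\bar x>-1.28 .
\end{equation}
In particular, $u\le-1$ on $[1/2,1]$, and
\begin{equation}\label{compare}
u(x')<u(x)\quad\text{whenever }x<1/2\text{ and }x<x'\le1 .
\end{equation}
We also have $-Cx\le u(x)\le-x$ on $[0,1]$. For $x\le1/2$ the upper bound follows from $\log(1-\omega x)\le-\omega x$.

Let $\Pi_i$ be the spectral projections of $H$, and put $p_i(g)=\|\Pi_ig\|^2/\|g\|^2$. Then $p^k=p(g_k)$ is a Markov chain on the probability simplex $\Delta\subset\R^d$, with the transition
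\[
p_i\mapsto\frac{(1-\omega\lambda_i/\beta)^2p_i}{N(p,\omega)},\qquad
\beta=\sum_j\lambda_jp_j,\qquad N(p,\omega)=\sum_j(1-\omega\lambda_j/\beta)^2p_j .
\]
Jensen's inequality gives $N\ge(1-\omega)^2$, and clearly $N\le4\kappa^2$. By dominated convergence, the transition operator $P$ preserves continuous functions, and $\ell(p)=\frac12\E\log N(p,\omega)$ is continuous.

The increments of $\log\|g_k\|$ have conditional mean $\ell(p^k)$. If $\Pi_ig_0\ne0$, those of $\log\|\Pi_ig_k\|$ have conditional mean $u(\lambda_i/\beta(g_k))$. Their conditional variances are bounded in terms of $\kappa$. For a probability measure $\mu$ on $\Delta$, write
\[
\mu(h)=\int h\,d\mu,\qquad U_\mu(\lambda)=\int u(\lambda/\beta)\,d\mu .
\]
The set $\{i:p_i>0\}$ is almost surely unchanged by a step. Under an ergodic stationary law it is therefore constant. We call its elements, and the corresponding eigenvalues, \emph{active}. The next proposition collects standard facts.

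\begin{proposition}\label{ergodic}
\begin{enumerate}
\item[(a)] If $\mu$ is an ergodic stationary law and $i$ is active, then $U_\mu(\lambda_i)=\mu(\ell)$.
\item[(b)] Almost surely, every weak limit point $\nu$ of $\frac1k\sum_{j<k}\delta_{p^j}$ is stationary. Along the corresponding subsequence, $\frac1k\log\|g_k\|\to\nu(\ell)$, and $\frac1k\log\|\Pi_ig_k\|\to U_\nu(\lambda_i)$ whenever $\Pi_ig_0\ne0$.
\item[(c)] Let $\Sigma$ be a closed face of $\Delta$, possibly $\Delta$ itself, and let $h$ be continuous on $\Delta$. If $\nu(h)<\gamma$ for all stationary laws $\nu$ on $\Sigma$, then there is a continuous $\psi$ on $\Delta$ such that $h+P\psi-\psi<\gamma$ on $\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Start the chain from $\mu$. By the ergodic theorem, $\frac1{2k}\log p_i^k\to U_\mu(\lambda_i)-\mu(\ell)$. By stationarity, the same sequence tends to zero in probability.

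(b) Apply the strong law for martingales to the differences $h(p^{j+1})-Ph(p^j)$, for $h$ in a countable dense subset of $C(\Delta)$. This gives $\nu(h)=\nu(Ph)$. The other claims follow from the same law applied to the centered increments of the logarithms.

(c) Put $h_M=\frac1M\sum_{j<M}P^jh$. Suppose that for every $M$ some point $\xi_M\in\Sigma$ satisfies $h_M(\xi_M)\ge\gamma$. Any limit point $\nu$ of $\frac1M\sum_{j<M}\delta_{\xi_M}P^j$ is then a stationary law on $\Sigma$ with $\nu(h)\ge\gamma$, a contradiction. So $h_M<\gamma$ on $\Sigma$ for some $M$. The function $\psi=\sum_{j<M}(1-\frac{j+1}M)P^jh$ satisfies $h+P\psi-\psi=h_M$.
\end{proof}

Now take two eigenvalues, scaled to be $\eps$ and $1$. In the coordinate $z=\sqrt{p_2/p_1}\in(0,\infty)$, the chain is
\begin{equation}\label{chain}
z'=z\,\frac{|\beta-\omega|}{|\beta-\omega\eps|},\qquad \beta=\beta(z)=\frac{\eps+z^2}{1+z^2}.
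\end{equation}
We also allow $\eps=0$, which gives the chain that defines $c_*$. Put $Y=2\sqrt2$.

\begin{proposition}\label{density}
For all sufficiently small $\eps\ge0$, the chain \eqref{chain} has a unique stationary law $\mu_\eps$ on $(0,\infty)$. The numbers $q_\eps=\int z(1+z^2)^{-1}d\mu_\eps$ tend to $q_0>0$ as $\eps\to0$. The law $\mu_\eps$ has a density $\rho$, and
\begin{equation}\label{rho}
\big|\rho(y)-q_\eps(1+y^2)^{-1/4}\big|\le C\eps^{3/4}y^{-1/4},\qquad 0<y\le Y .
\end{equation}
\end{proposition}

\begin{proof}
The equation $z'=y$ has the solutions $\omega_\pm=\beta(z\pm y)/(z\pm\eps y)$. The transition density is therefore
\[
K(z,y)=\frac{(1-\eps)\beta z}{2}\left[\frac{\mathbf 1\{0<\omega_+<2\}}{(z+\eps y)^2}+\frac{\mathbf 1\{0<\omega_-<2\}}{(z-\eps y)^2}\right].
\]
The first indicator equals one exactly when $y\big((1-2\eps)z^2-\eps\big)<z(2-\eps+z^2)$. This holds for all $z$ if $y\le Y$, because
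\[
2-\eps+z^2\ge2z\sqrt{2-\eps}\ge(1-2\eps)Yz .
\]
(When $\eps=0$ the single pair $z=\sqrt2$, $y=Y$ gives equality, which is immaterial.) The second indicator equals one if $y<z$. Otherwise it equals one only if $(2-\beta)z<(2\eps-\beta)y$. Since $\beta\ge\eps$, this exceptional case forces $\beta<2\eps$ and $\eps y>3z/2$. In both cases, $|z-\eps y|\ge(z+\eps y)/5$.

Put $w(z)=z/(2+2z^2)$ and $e(z,y)=\eps z/(z+\eps y)^2$. Since $0\le\beta-z^2/(1+z^2)\le\eps$, we obtain
\begin{align}
K(z,y)&\le C+Ce(z,y)&&(y>0),\label{K1}\\
\big|K(z,y)-w(z)(1+\mathbf 1\{y<z\})\big|&\le C\eps+Ce(z,y)&&(0<y\le Y).\label{K2}
\end{align}
For \eqref{K2} we also used $w(z)\big(1-z^2/(z+\eps y)^2\big)\le\eps y$, and $z^2/(z-\eps y)^2=1+O(\eps)$ when $y<z$.

We next bound moments. For $\eps>0$, the substitution $y=zt/\eps$ gives $\int_0^\infty y^{-3/4}e(z,y)\,dy=C(\eps/z)^{3/4}$. Using \eqref{K1} for $y\le1$, we get
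\[
\E(z')^{-3/4}\le C+C\eps^{3/4}z^{-3/4}.
\]
Further, $z'\le2(z+1/z)/|1-\omega\eps/\beta|$ and $\sup_{0\le x\le1}\E|1-\omega x|^{-1/2}<\infty$. As $z\to\infty$ and $\eps\to0$, we have $\E(z'/z)^{1/2}\to\E|1-\omega|^{1/2}=2/3$. For small $\eps$ it follows that
\[
\E(z')^{1/2}\le\tfrac34z^{1/2}+C+Cz^{-3/4}.
\]
Thus $V(z)=z^{1/2}+C_1z^{-3/4}$ satisfies $\E V(z')\le\frac34V(z)+C$, for a suitable absolute $C_1$ and all small $\eps$.

The Krylov--Bogolyubov argument now gives a stationary law with $\mu_\eps(V)\le C$. Every stationary law has a density that is positive on $(0,Y)$. Distinct ergodic laws are mutually singular, so $\mu_\eps$ is unique. The family $(\mu_\eps)$ is tight. For continuous compactly supported $h$, the expectation $\E h(z')$ is jointly continuous in $(\eps,z)$. Hence every limit point of $\mu_\eps$ as $\eps\to0$ is stationary for $\eps=0$. This shows that $\mu_\eps\to\mu_0$ and $q_\eps\to q_0$.

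Finally, let $Q(y)=\int w(z)(1+\mathbf 1\{y<z\})\,d\mu_\eps(z)$. We have
\[
e(z,y)\le\frac{\eps}{z+\eps y}\le\eps^{3/4}z^{-3/4}y^{-1/4}.
\]
Integrating \eqref{K2} against $\mu_\eps$ therefore gives $|\rho-Q|\le C\eps^{3/4}y^{-1/4}$ on $(0,Y]$. Also $Q(0)=q_\eps$ and $Q'=-w\rho$ almost everywhere, so
\[
\big((1+y^2)^{1/4}Q\big)'=(1+y^2)^{1/4}\,w\,(Q-\rho).
\]
Integration from $0$ to $y$ proves \eqref{rho}.
\end{proof}

Write $U=U_{\mu_\eps}$. By Proposition \ref{ergodic}(a), $U(\eps)=U(1)=\mu_\eps(\ell)$. We denote this common value by $-\Lambda(1/\eps)$. For any other $\lambda$, the number $U(\lambda)$ is the growth rate of an infinitesimal component with eigenvalue $\lambda$. The next proposition is the main step.

\begin{proposition}\label{key}
We have $\Lambda(1/\eps)=(c_*+o(1))\sqrt\eps$ as $\eps\to0$. For all sufficiently small $\eps>0$,
\[
U(\lambda)<U(\eps)\quad\text{if }\eps<\lambda<1,\qquad\qquad U(\lambda)>U(\eps)\quad\text{if }\eps/2\le\lambda<\eps .
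\]
\end{proposition}

\begin{proof}
\emph{Step 1: the rate.} In the integral $U(\eps)=\int u(\eps/\beta(y))\rho(y)\,dy$, the range $y>Y$ contributes $O(\eps)$, and the error in \eqref{rho} contributes $O(\eps^{3/4})$. In the remaining term substitute $y=\sqrt\eps\,t$. Since $|u(x)|\le Cx$ on $[0,1]$, the integrand is dominated by $C/(1+t^2)$, and
\[
\frac{U(\eps)}{\sqrt\eps}\to q_0\,\E\int_0^\infty\log\frac{|t^2+1-\omega|}{t^2+1}\,dt
=\pi q_0\,\E\Big(\sqrt{(1-\omega)_+}-1\Big)=-\frac{2\pi}3q_0=-c_* .
\]
Here we used $\int_0^\infty\log|1+a/t^2|\,dt=\pi\sqrt{a_+}$ for real $a$.

In Steps 2--4 we prove that
\begin{equation}\label{goal}
U(\lambda)<U(\lambda')\qquad\text{if }\ \eps/2\le\lambda'\le\eps\le\lambda\le1/2\ \text{ and }\ \lambda'<\lambda .
\end{equation}
Put
\[
T=\log\frac{\lambda}{\lambda'},\qquad \phi(y)=u\Big(\frac\lambda{\beta(y)}\Big)-u\Big(\frac{\lambda'}{\beta(y)}\Big)=\int_{\lambda'}^{\lambda}v\Big(\frac t{\beta(y)}\Big)\frac{dt}t .
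\]

\emph{Step 2: a comparison law.} Give $y$ the density $2/(\pi(1+y^2))$ on $(0,\infty)$. Then $\beta(y)$ has the arcsine law on $[\eps,1]$. Its classical logarithmic potential is
\[
\E\log|x-\beta|=\log\frac{1-\eps}4+G(x),\qquad 0\le x\le1,
\]
where $G=0$ on $[\eps,1]$ and $G(x)=2\operatorname{arsinh}\sqrt{(\eps-x)/(1-\eps)}\ge\sqrt{\eps-x}$ on $[0,\eps]$. By the definition of $u$,
\begin{equation}\label{average}
u(t/\beta)=\frac1{2t}\int_0^{2t}\log|1-x/\beta|\,dx .
\end{equation}
For $\eps/2\le t\le1/2$, the mean of $u(t/\beta)$ is thus $\frac1{2t}\int_0^\eps G$ plus a term independent of $t$. Consequently,
\begin{equation}\label{cauchy}
\frac2\pi\int_0^\infty\frac{\phi(y)}{1+y^2}\,dy=\Big(\frac1{2\lambda}-\frac1{2\lambda'}\Big)\int_0^\eps G\le-\frac{\sqrt\eps}3\,(1-e^{-T}).
\end{equation}

\emph{Step 3: passing to the stationary profile.} We claim that for some $\theta\ge1$,
\begin{equation}\label{profile}
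\int_0^Y\frac{\phi(y)}{(1+y^2)^{1/4}}\,dy\le\theta\int_0^\infty\frac{\phi(y)}{1+y^2}\,dy .
\end{equation}
By \eqref{shape}, the difference $u(e^Tx)-u(x)$ is negative when $0<x\le e^{-T}\bar x$, positive when $x\ge\bar x$, and increasing in between. Since $\beta(y)$ is increasing, $\phi$ changes sign at most once, from positive to negative.

If $y\ge1/\sqrt3$, then $\beta\ge1/4$. For small $\eps$ this gives $u(\lambda'/\beta)>-0.1>u(2)$ and $\lambda'/\beta<\lambda/\beta\le2$, so $\phi(y)<0$ by \eqref{shape}. There is therefore $y_0\in[0,1/\sqrt3]$ with $\phi\ge0$ on $(0,y_0)$ and $\phi\le0$ on $(y_0,\infty)$. Set
\[
\theta=(1+y_0^2)^{3/4}\in[1,1.25],\qquad R(y)=(1+y^2)^{-1/4}-\theta(1+y^2)^{-1}.
\]
Then $\phi R\le0$ everywhere. The left side of \eqref{profile} minus its right side is at most
\begin{equation}\label{balance}
-\int_1^Y|\phi|R\,dy+\theta\int_Y^\infty\frac{|\phi|}{1+y^2}\,dy .
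\end{equation}

Next we check that $|\phi(y_2)|\le1.5\,|\phi(y_1)|$ whenever $1\le y_1\le y_2$. If $\lambda/\beta(y_1)\le1/2$, then even $|\phi(y_2)|\le|\phi(y_1)|$, because $-v$ is positive and increasing on $(0,1/2)$. Otherwise $\lambda/\beta(y_1)\in[1/2,1]$, where $u\le-1$. In that case $|\phi(y_1)|\ge0.9$, while $|\phi(y_2)|\le1.28$ by \eqref{shape}.

The function $(1+y^2)^{-1/4}$ is convex on $[1,Y]$, and its midpoint value shows that its integral there exceeds $1.24$. Also $\arctan Y-\pi/4<0.45$ and $\pi/2-\arctan Y<0.34$. So \eqref{balance} is at most
\[
\big(-1.24+1.25\cdot0.45+1.25\cdot1.5\cdot0.34\big)\min_{[1,Y]}|\phi|=-0.04\min_{[1,Y]}|\phi|\le0 .
\]
This proves \eqref{profile}.

\emph{Step 4: the error term.} We have $|v(x)|\le C\big(1+\big|\log|1-2x|\big|\big)$ and
\[
1-\frac{2t}{\beta(y)}=\frac{(1-2t)y^2+\eps-2t}{y^2+\eps}.
\]
For $0\le t\le1/2$, both the numerator and the denominator have the form $a y^2+a'$ with $1/2\le|a|+|a'|\le2$. Such a polynomial has modulus below $\delta$ on a subset of $(0,Y)$ of length at most $C\sqrt\delta$. Hence $v(t/\beta(\cdot))$ is bounded in $L^2(0,Y)$, uniformly in $t$ and $\eps$. By Cauchy--Schwarz, $\int_0^Y|\phi|\,y^{-1/4}dy\le CT$.

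Since $\phi\le0$ beyond $Y$, the estimates \eqref{rho}, \eqref{profile} and \eqref{cauchy} give
\[
U(\lambda)-U(\lambda')\le\int_0^Y\phi\rho\,dy\le-\frac\pi6\,q_\eps\sqrt\eps\,(1-e^{-T})+C\eps^{3/4}T .
\]
Here $1-e^{-T}\ge T/(1+T)$, $0<T\le\log(1/\eps)$ and $q_\eps\to q_0>0$. The right side is therefore negative for all $\eps$ below an absolute threshold. This proves \eqref{goal}.

\emph{Step 5: the upper half of the spectrum.} By \eqref{average}, the derivative of $\lambda u(\lambda/\beta)$ in $\lambda$ is $\log(2\lambda/\beta-1)$ when $\lambda>1/2$. It is increasing, so $\lambda(U(\lambda)-U(\eps))$ is convex on $[1/2,1]$. This function is negative at $1/2$ by \eqref{goal}, and it vanishes at $1$. Hence it is negative on $[1/2,1)$.
\end{proof}

Fix $\kappa_1>2$ so that Propositions \ref{density} and \ref{key} apply for $\eps\le1/\kappa_1$, and so that $\Lambda(\kappa)\ge c_*/(2\sqrt\kappa)$ for $\kappa\ge\kappa_1$. We return to a general matrix $H$.

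\begin{proposition}\label{two}
Let $\mu$ be an ergodic stationary law whose smallest and largest active eigenvalues $\lambda_-$ and $\lambda_+$ satisfy $\lambda_+/\lambda_-\ge\kappa_1$. Then no other eigenvalue is active. In particular, $\mu$ is the law $\mu_\eps$, with $\eps=\lambda_-/\lambda_+$, on the corresponding edge of $\Delta$.
\end{proposition}

\begin{proof}
Work on the face spanned by the active indices. Suppose that the set $I$ of active indices with $\lambda_-<\lambda_i<\lambda_+$ is nonempty. Let $p_\pm$ be the weights of $\lambda_\pm$, and let $\Sigma$ be the edge $p_-+p_+=1$. We show that $\Sigma$ is locally attracting and can be approached with positive probability.

For $i\in I$ put $V_i=\frac12\log\big(p_i/(p_-p_+)\big)$, so that $p_i\le e^{2V_i}$. The increment of $V_i$ has bounded conditional variance, and its conditional mean is the continuous function
\[
h_i=u(\lambda_i/\beta)-u(\lambda_-/\beta)-u(\lambda_+/\beta)+\ell .
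\]
The ergodic laws on $\Sigma$ are $\mu_\eps$ and the point masses at the two vertices, where $\ell=u(1)$. The corresponding means of $h_i$ are
\[
U(\lambda_i/\lambda_+)-U(\eps),\qquad u(\lambda_i/\lambda_-)-u(\lambda_+/\lambda_-),\qquad u(\lambda_i/\lambda_+)-u(\eps).
\]
They are negative by Proposition \ref{key}, by \eqref{shape} and by \eqref{compare}, respectively. Proposition \ref{ergodic}(c) and continuity give continuous functions $\psi_i$ and numbers $\gamma,\delta>0$ such that
\[
h_i+P\psi_i-\psi_i\le-2\gamma\quad\text{on }\ \mathcal N=\{p:\ p_j\le\delta\text{ for all }j\in I\}.
\]

Let $M^i_k$ be the martingale part of $(V_i+\psi_i)(p^k)$, with $M_0^i=0$. Apply Kolmogorov's maximal inequality on dyadic time intervals. It gives a number $B$, independent of $p^0$, such that with probability at least $1/2$ we have $M^i_k\le B+\gamma k$ for all $k$ and all $i\in I$. On this event,
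\[
V_i(p^k)\le V_i(p^0)+2\|\psi_i\|_\infty+B-\gamma k
\]
up to and including the first exit time from $\mathcal N$. If all $V_i(p^0)$ are sufficiently negative, there is no exit, and $p_i^k\to0$ for every $i\in I$.

Now start from any point whose active weights are all positive. Apply the steps $g\mapsto g-Hg/\lambda$ for the active eigenvalues $\lambda>\lambda_-$, in decreasing order. Each step removes the highest remaining component, and it corresponds to the relaxation parameter $\beta/\lambda\in(0,1]$. The component at $\lambda_-$ stays nonzero. Change the first step size slightly and keep the other step sizes. By continuity, all relaxation parameters remain in $(0,2)$. The final point now has $p_\pm>0$ and $p_i=0$ for $i\in I$. An open set of nearby parameter sequences makes all $V_i$ as negative as required.

So, starting from $\mu$, we have $p_i^k\to0$ with positive probability. But $p^k_i$ is a stationary sequence of positive numbers, and by Poincar\'e recurrence this event has probability zero. Hence $I$ is empty.
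\end{proof}

We can now bound $\mu(\ell)$ for every ergodic stationary law. Let $\kappa'=\lambda_+/\lambda_-\le\kappa$. If $\kappa'\ge\kappa_1$, then $\mu(\ell)=-\Lambda(\kappa')\le-c_*/(2\sqrt\kappa)$. Otherwise, $u(x)\le-x$ on $[0,1]$ gives
\[
\mu(\ell)=U_\mu(\lambda_-)\le-1/\kappa'\le-1/\sqrt{\kappa_1\kappa}.
\]
Put $c=\frac14\min(c_*/2,\kappa_1^{-1/2})$. By ergodic decomposition, $\nu(\ell)\le-4c/\sqrt\kappa$ for every stationary law $\nu$. Proposition \ref{ergodic}(c) then provides a continuous $\psi$ such that $W(g)=\log\|g\|+\psi(p(g))$ satisfies
\begin{equation}\label{drift}
\E W(F(g,\omega))-W(g)\le-\frac{3c}{\sqrt\kappa}\qquad\text{for all }g\ne0 .
\end{equation}
This one-step inequality is stable under small perturbations.

\begin{proposition}\label{robust}
For every $H$ and $D\ge1$ there is $\eta>0$ with the following property. Let $(g_k)$ be adapted to a filtration $(\mathcal F_k)$, with $\omega_k$ independent of $\mathcal F_k$. Suppose that $\|g_{k+1}\|\le D\|g_k\|$ for all $k$ and that, almost surely, for all large $k$,
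\[
\mathbb P\big(\|g_{k+1}-F(g_k,\omega_k)\|>\eta\|g_k\|\ \big|\ \mathcal F_k\big)\le\eta ,
\]
where $F(0,\omega)=0$. Then $\limsup_k\frac1k\log\|g_k\|\le-c/\sqrt\kappa$ almost surely.
\end{proposition}

\begin{proof}
We may assume $D\ge2\kappa$, so that also $\|F(g,\omega)\|\le D\|g\|$. A trajectory that reaches zero stays there and satisfies the claim. For $g\ne0$ put
\[
\chi(g,g')=\max\big(W(g')-W(g),-M\big),\qquad \chi(g,0)=-M .
\]
We have $W(F(g,\omega))-W(g)\ge\log|1-\omega|-2\|\psi\|_\infty$, and this lower bound is integrable. So \eqref{drift} gives $\E\chi(g,F(g,\omega))\le-2c/\sqrt\kappa$ for all $g\neq0$, once $M$ is large.

The function $\chi$ is invariant under a common scaling of its arguments. It is continuous on the compact set $\{\|g\|=1,\ \|g'\|\le D\}$, hence bounded and uniformly continuous there. For small $\eta$, the hypothesis therefore implies $\E[\chi(g_k,g_{k+1})\mid\mathcal F_k]\le-c/\sqrt\kappa$ for all large $k$. Since $W(g_{k+1})-W(g_k)\le\chi(g_k,g_{k+1})$ and $\psi$ is bounded, the strong law for bounded martingale differences finishes the proof.
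\end{proof}

\noindent{\bfseries Proof of Theorem \ref{main}.} The first claim of (i) is Proposition \ref{robust} without perturbation. The second follows by summing \eqref{drift}, with $C_H=2\|\psi\|_\infty$. The asymptotic formula for $\Lambda$ is in Proposition \ref{key}.

For (ii), let $\kappa_0=2\kappa_1$, and let $\nu$ be a limit point as in Proposition \ref{ergodic}(b). Since $\|\Pi_ig_k\|\le\|g_k\|$, we have
\begin{equation}\label{noinvasion}
U_\nu(\lambda_d)\le\nu(\ell),\qquad U_\nu(\lambda_1)\le\nu(\ell).
\end{equation}
Consider an ergodic stationary law $\mu$ with extreme active eigenvalues $\lambda_\pm$. As $u$ increases on $[1,\infty)$, we have $U_\mu(\lambda_d)\ge U_\mu(\lambda_+)=\mu(\ell)$, with equality only if $\lambda_+=\lambda_d$. By \eqref{noinvasion}, almost every ergodic component of $\nu$ has $\lambda_+=\lambda_d$.

Suppose that such a component has $\lambda_->\lambda_1$. If $\lambda_1<\lambda_-/2$, then \eqref{compare} gives $U_\mu(\lambda_1)>U_\mu(\lambda_-)=\mu(\ell)$. If $\lambda_1\ge\lambda_-/2$, then $\lambda_+/\lambda_-\ge\kappa/2\ge\kappa_1$, and the same strict inequality follows from Propositions \ref{two} and \ref{key}. For a component with $\lambda_-=\lambda_1$ there is equality. By \eqref{noinvasion} again, almost every component has $\lambda_-=\lambda_1$.

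Proposition \ref{two} now shows that $\nu=\mu_{1/\kappa}$ on the edge of the two extreme eigenvalues. The limit point is unique, so $\frac1k\log\|g_k\|\to-\Lambda(\kappa)$. If $1<i<d$ and $\Pi_ig_0\ne0$, then Proposition \ref{key} gives
\[
\frac1k\log\frac{\|\Pi_ig_k\|}{\|g_k\|}\to U(\lambda_i/\lambda_d)-U(1/\kappa)<0 .
\]
This proves (ii). \qed

\medskip
\noindent{\bfseries Proof of Theorem \ref{gsm}.} Put $H=A^TA$, $g_k=H^{1/2}(x_k-x_*)$ and $\hat r=r_k/\|r_k\|$. The selection depends only on the components of the columns of $S$ along $\hat r$. Given the past, the selected column is therefore distributed as
\begin{equation}\label{column}
\zeta_s\hat r+\xi,\qquad \xi\sim N(0,I-\hat r\hat r^T),
\end{equation}
where $\zeta_s$ is independent of $\xi$ and is the largest in modulus of $s$ independent standard normal variables. Rescaling an equation does not change \eqref{iter}, so
\[
x_{k+1}=x_k-\omega_k\frac{\|r_k\|}{\|A^T\sigma\|^2}A^T\sigma,\qquad \sigma=\hat r+\xi/\zeta_s .
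\]
As $s\to\infty$, $\sigma-\hat r\to0$ in probability, uniformly in $\hat r$. Moreover $\|A^T\hat r\|\ge s_{\min}(A)$, because $\hat r$ lies in the range of $A$. For $\sigma=\hat r$ the step is exactly \eqref{rsd}. Hence, for any $\eta>0$, the probability bound in Proposition \ref{robust} holds for all $k$ once $s$ is large enough. The error $\|x_k-x_*\|$ never increases, so we may take $D=\sqrt\kappa$. It remains to note that $\sqrt\kappa=s_{\max}(A)/s_{\min}(A)\le\sqrt{\tilde\kappa(A)}$. \qed

\medskip
\noindent{\bfseries Proof of Theorem \ref{convex}.} The iterates stay in a compact sublevel set, where the Hessian is bounded above and below. On this set an exact line search removes at least a fixed fraction of $f-f(x_*)$. By convexity, a step with $\omega_k\in[1/2,1]$ achieves at least half of that decrease. Thus $x_k\to x_*$ almost surely.

Put $H=\nabla^2f(x_*)$ and $g_k=H(x_k-x_*)$. Since $f(x_k)-f(x_*)$ is nonincreasing and comparable to $\|g_k\|^2$, we have $\|g_{k+1}\|\le D\|g_k\|$ for a deterministic $D$. As $x_k\to x_*$, we have $\nabla f(x_k)=g_k+o(\|g_k\|)$. The number $1/\alpha_k$ is the Rayleigh quotient, at $\nabla f(x_k)$, of the Hessian averaged over the search segment. Therefore $1/\alpha_k=\beta(g_k)+o(1)$. Taylor's formula gives, uniformly in $\omega\in(0,2)$,
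\[
f\big(x_k-\omega\alpha_k\nabla f(x_k)\big)-f(x_k)=-\frac{\omega(2-\omega)}{2\beta(g_k)}\|g_k\|^2+o(\|g_k\|^2).
\]
So the conditional probability of staying at $x_k$ tends to zero. An accepted step satisfies $g_{k+1}=F(g_k,\omega_k)+o(\|g_k\|)$, and Proposition \ref{robust} applies. \qed

\section{Numerical value of the constant}
We report no simulations, but the constant $c_*=2\pi q_0/3$ can be enclosed using two explicit integrals. For $\eps=0$, formula \eqref{rho} is exact. The variable $\log Z$ is integrable, so stationarity gives $\E u(1+Z^{-2})=0$. Put
\[
I_0=\int_0^Y\frac{dy}{(1+y^2)^{1/4}},\qquad I_1=\int_0^Y\frac{u(1+y^{-2})}{(1+y^2)^{1/4}}\,dy .
\]
For $y>Y$ we have $-1\le u(1+y^{-2})\le u(9/8)<-0.87$. Hence $q_0I_1\le\mathbb P(Z>Y)\le q_0I_1/0.87$. Together with $\mathbb P(Z\le Y)=q_0I_0$, this yields
\[
\frac{2\pi/3}{I_0+I_1/0.87}\le c_*\le\frac{2\pi/3}{I_0+I_1}.
\]
A rough quadrature, on which no proof depends, gives $I_0\approx2.20$ and $I_1\approx0.80$. So $c_*$ lies between about $0.67$ and $0.70$. For large $\kappa$, the asymptotic numbers of steps per decimal digit compare as follows.

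\begin{center}
\begin{tabular}{lcc}
Method & Steps per digit & Needs spectral bounds\\ \hline
Steepest descent, worst case & $1.15\,\kappa$ & no\\
Randomly relaxed steepest descent & about $3.4\sqrt\kappa$ & no\\
Chebyshev iteration & $1.15\sqrt\kappa$ & yes
\end{tabular}
\end{center}

\section{Conclusions}
A uniformly random relaxation parameter improves the asymptotic rate of steepest descent from order $1/\kappa$ to order $1/\sqrt\kappa$. For ill-conditioned problems, the exact rate is that of a one-dimensional Markov chain and does not depend on the interior of the spectrum. The acceleration is stable under small perturbations. It therefore holds for line search on smooth strongly convex functions, and for Motzkin's method with a large Gaussian sketch, where it gives a square-root gain in the condition number.

The main remaining question is the length of the transient. We have not shown that $O(\sqrt\kappa)$ steps, up to logarithms, suffice for the first digit uniformly in the dimension. It would also be useful to find the smallest sketch size at which the acceleration appears, and the best distribution for the relaxation parameter.

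\begin{thebibliography}{99}\small
\bibitem{Agm} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.
\bibitem{Aka} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11, 1959.
\bibitem{AP2} J. Altschuler and P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
\bibitem{AP1} J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. \emph{J. ACM} 72, 2025.
\bibitem{BS} M. Bena\"im and S. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. \emph{J. Math. Biol.} 79, 2019.
\bibitem{Bre} L. Breiman. The strong law of large numbers for a class of Markov chains. \emph{Ann. Math. Statist.} 31, 1960.
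\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DA} K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. \emph{J. Sci. Comput.} 51, 2012.
\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.} 46, 1983.
\bibitem{Kal} Z. Kalousek. Steepest descent method with random step lengths. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{MS} T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.
\bibitem{PWZ} L. Pronzato, H. Wynn and A. Zhigljavsky. \emph{Dynamical Search}. Chapman \& Hall/CRC, 2000.
\bibitem{PZ} L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.} 50, 2011.
\bibitem{RS} M. Raydan and B. Svaiter. Relaxed steepest descent and Cauchy--Barzilai--Borwein method. \emph{Comput. Optim. Appl.} 21, 2002.
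\bibitem{RN} E. Rebrova and D. Needell. Sketching for Motzkin's iterative method for linear systems. arXiv:1912.00771, 2019.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{You} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.} 32, 1953.
\end{thebibliography}
\end{document}
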